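# 2(√2−1) Is the NP-Hardness Threshold for Multi-Type Facility Location with a Dominant Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncapacitated facility location in which every site receives one of $T$ facility types:

$$\max_{S=(a_i)_{i\in I}}\quad Z(S)=\sum_{j\in J}\max_{i\in I}b_{ij}(a_i)-\sum_{i\in I}c_i(a_i).$$

One type at each site is assumed to be dominant: it costs the most and serves every client best. A solution is measured by $(Z(S)-Z_R)/(Z^*-Z_R)$, where $Z^*$ is the optimum and $Z_R$ is the trivial lower bound. For the classical case $T=2$, Ageev and Sviridenko (1999) obtained the ratio $2(\sqrt2-1)\approx0.828$, and their rounding extends to all $T$. We prove that every larger constant ratio is NP-hard to achieve once $T$ is a sufficiently large constant. We also find how much can be gained for large fixed $T$. A randomized polynomial-time algorithm achieves, in expectation,

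$$2(\sqrt2-1)+\big(3\sqrt2-4-o(1)\big)\frac{\ln T}{T}\qquad(T\to\infty).$$

Improving the order of the second term is NP-hard. Under the Unique Games Conjecture, so is improving its coefficient.

**Keywords:** facility location, hardness of approximation, semidefinite programming, pairwise independence

## 1 Introduction

Let $I$ be a finite set of sites and $J$ a finite set of clients. Installing a facility of type $a\in\{1,\dots,T\}$ at site $i$ costs $c_i(a)\ge0$, and serving client $j$ from it brings a profit $b_{ij}(a)\ge0$. All data are rational. The problem is to choose a type $a_i$ for each site so as to maximize

$$Z(S)=\sum_{j\in J}\max_{i\in I}b_{ij}(a_i)-\sum_{i\in I}c_i(a_i),\qquad S=(a_i)_{i\in I}.\tag{1}$$

Throughout, type $T$ is *dominant*: $b_{ij}(a)\le b_{ij}(T)$ and $c_i(a)\le c_i(T)$ for all $i,j,a$. We call this problem $T$-UFLP. Following Cornuejols, Fisher and Nemhauser [5], we shift the objective by

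$$Z_R=\sum_{j\in J}\min_{i,a}b_{ij}(a)-\sum_{i\in I}c_i(T).$$

All approximation ratios refer to $W(S)=Z(S)-Z_R$, whose maximum is denoted by $W^*$.

The classical uncapacitated facility location problem has $T=2$. Type 2 is an open facility. Type 1 is a closed one, which costs nothing and leaves each client with its smallest profit. Larger $T$ arise when a type is a range of products and the dominant type carries all of them. Minimization versions of this multicommodity model were studied by Ravi and Sinha [15] and by Fleischer, Li, Tian and Zhu [7]. Without a dominant type, (1) with unbounded $T$ would contain maximum coverage, and Feige's bound $1-1/e$ would apply [6].

Put

$$\lambda=2(\sqrt2-1),\qquad \gamma=\frac{\lambda^2}{2\sqrt2}=3\sqrt2-4\approx0.243 .$$

Ageev and Sviridenko [1] gave a $\lambda$-approximation algorithm for the classical problem. They showed that their linear relaxation can give no more, and that some unspecified ratio $1-\varepsilon$ is NP-hard to achieve. Their extreme example consists of clauses of length at most two, on which semidefinite programming does much better. One might therefore suspect that $\lambda$ only reflects a weakness of the relaxation.

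We show that $\lambda$ is a true complexity threshold. The rounding of [1] needs only a dominant type, and it gives the ratio $\lambda$ for every $T$ (Section 2). In this generality no polynomial-time algorithm achieves a larger constant, unless P = NP.

**Theorem 1.** *For every $T\ge5$ it is NP-hard to approximate $T$-UFLP with ratio $\lambda+\dfrac{\ln 2T}{\sqrt2\,(T-2)}$.*

The next two theorems determine the possible improvement asymptotically.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $T$, a randomized polynomial-time algorithm finds a solution of $T$-UFLP with $\mathbf E\,W(S)\ge\big(\lambda+(\gamma-\varepsilon)\frac{\ln T}{T}\big)W^*$.*

**Theorem 3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ and all sufficiently large $T$, it is NP-hard to approximate $T$-UFLP with ratio $\lambda+(\gamma+\varepsilon)\frac{\ln T}{T}$.*

A proof of the Unique Games Conjecture [9] has recently been announced [14]; Theorems 1 and 2 do not depend on it. Both hardness results come from gap reductions, so they also apply to randomized algorithms unless NP = RP. Since types can be repeated, Theorem 2 beats $\lambda$ for every fixed $T$. We do not determine the threshold for any individual $T$, including $T=2$.

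Our methods come from constraint satisfaction. Håstad [8] showed that semidefinite programming beats a random assignment for constraints on two variables over any fixed alphabet. For an alphabet of size $T$, the quantity $(\log T)/T$ appears, up to constant factors, in the hardness results of Khot, Kindler, Mossel and O'Donnell [10] and in the algorithm of Kindler, Kolla and Trevisan [11]. Our rounding uses Gaussian candidate lists, as do [4] and [11]. We make the lists long. This keeps the rounding close to independent on clauses of all lengths, and it loses nothing in the leading coefficient.

The hard instances combine the extreme example of [1] with covering by complementary halves, an idea from the set cover reductions [6, 12]. Their analysis uses theorems of Chan [3] and Mossel [13], the latter in the manner of Austrin and Mossel [2].

## 2 Reduction to a satisfiability problem and the linear relaxation

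This section adapts the argument of [1] to $T$ types. We shall use the identities

$$\lambda+\lambda^2/4=1,\qquad 1+\lambda/2=\sqrt2,\qquad 1+\lambda^2/4=\sqrt2\,\lambda .$$

Fix a client $j$, and let $b^0<b^1<\cdots$ be the distinct values among the $b_{ij}(a)$. For each $d\ge1$ form a *clause* $l$ with weight $f_l=b^d-b^{d-1}$ and with sets

$$B_{il}=\{a:b_{ij}(a)\ge b^d\},\qquad C_l=\{i:B_{il}\neq\emptyset\}.$$

The clause is satisfied if $a_i\in B_{il}$ for some $i\in C_l$. Its *length* is $|C_l|$. By dominance, $T\in B_{il}$ for every $i\in C_l$. Do this for all clients, and define the *savings* $g_i(a)=c_i(T)-c_i(a)\ge0$. Then

$$W(S)=\sum_{l\text{ satisfied}}f_l+\sum_i g_i(a_i).$$

In particular, both $\sum_l f_l$ and $\sum_i\max_a g_i(a)$ are at most $W^*$.

The linear relaxation has a probability distribution $\mu_i$ on the types of each site:

$$\max\ \sum_l f_lz_l+\sum_{i,a}\mu_i(a)g_i(a),\qquad z_l\le\sum_{i\in C_l}\mu_i(B_{il}),\qquad 0\le z_l\le1.\tag{LP}$$

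**Proposition 1.** *Let $\Psi_n(z)=\lambda^n(1-z/n)^n+\lambda z$. On $[0,1]$ we have $\Psi_2\le1$, and $\Psi_n\le0.998$ for every positive integer $n\ne2$.*

*Proof.* Since $\Psi_n'\ge\lambda-\lambda^n\ge0$, it suffices to take $z=1$. We have $\Psi_2(1)=1$ and $\lambda<0.829$. The term $\lambda^n(1-1/n)^n$ is $0$ for $n=1$, is below $0.169$ for $n=3$, and is below $0.15$ for $n=4$. For $n\ge5$ it is at most $\lambda^5/e<0.15$. □

Solve (LP). Independently at each site, draw a type from $\mu_i$, and then replace it by the dominant type with probability $1-\lambda$. The expected savings are $\lambda$ times their value in (LP). By the inequality of arithmetic and geometric means, a clause of length $n$ fails with probability

$$\lambda^n\prod_{i\in C_l}\big(1-\mu_i(B_{il})\big)\le\lambda^n(1-z_l/n)^n\le1-\lambda z_l .$$

Hence $\mathbf E\,W(S)\ge\lambda W^*$. Conditional expectations give a deterministic $\lambda$-approximation, in polynomial time even when $T$ is part of the input.

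## 3 An algorithm that gains $(\gamma-o(1))(\ln T)/T$

In this section we prove Theorem 2. We may assume $\varepsilon<\gamma$. Asymptotic notation refers to $T\to\infty$ and is uniform over instances. Put

$$L=\ln T,\qquad \Lambda=L^4,\qquad \Lambda'=(1+1/L)\Lambda,\qquad r=\lambda+(\gamma-\varepsilon/2)L/T .$$

### The relaxation

Add to (LP) a unit vector $v_0$ and vectors $v_{ia}$ such that

$$\sum_a v_{ia}=v_0,\qquad v_{ia}\cdot v_{ib}=0\ \ (a\ne b),\qquad |v_{ia}|^2=\mu_i(a),\qquad v_{ia}\cdot v_{i'b}\ge0 .$$

Then $\mu_{ii'}(a,b)=v_{ia}\cdot v_{i'b}$ is a probability distribution with marginals $\mu_i$ and $\mu_{i'}$. For each clause with $C_l=\{i,i'\}$, also require

$$z_l\le1-\mu_{ii'}\big(\overline{B_{il}}\times\overline{B_{i'l}}\big).$$

This is a semidefinite program of value at least $W^*$. We describe the rounding in exact arithmetic. The total weight $\sum_lf_l+\sum_i\max_ag_i(a)$ is at most $2W^*$, so the usual errors of finite precision can be kept below $T^{-2}W^*$.

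### The rounding

*Step 1.* Discard the types of mass zero. Split each remaining type $a$ at site $i$ into $d=\lceil\mu_i(a)T/L\rceil$ copies, which we call *labels*. Their vectors are $v_{ia}/d+e_h$ for $h=1,\dots,d$. Here the $e_h$ lie in a new orthogonal subspace and have inner products $\mu_i(a)(\delta_{hh'}/d-1/d^2)$, so they sum to zero.

All constraints remain valid with labels in place of types. Each label has mass at most $L/T$, and each site has at most $N=T(1+1/L)$ labels.

*Step 2.* Draw a standard Gaussian vector $G$. Put label $a$ on the list of site $i$ if $G\cdot v_{ia}/|v_{ia}|>t_{ia}$. The threshold $t_{ia}$ is chosen so that this event has probability $\Lambda\mu_i(a)\le L^5/T$. Let $\chi_{ia}$ be its indicator.

*Step 3.* If the list has at most $\Lambda'$ members, select each member with probability $1/\Lambda'$, and with the remaining probability draw a label from $\mu_i$. If the list is longer, draw a label from $\mu_i$.

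*Step 4.* Install the type of the selected label with probability $r$, and the dominant type otherwise.

Given $G$, Steps 3 and 4 are performed independently at different sites.

### Analysis

Fix a site $i$ and a set $B$ of its labels, and let $p=\mu_i(B)$. Define

$$Y=\frac1{\Lambda'}\sum_a\big(\mathbf 1_B(a)-p\big)\chi_{ia}.$$

Let $\widetilde Y=Y$ if the list has at most $\Lambda'$ members, and $\widetilde Y=0$ otherwise. Given $G$, Step 3 selects a label in $B$ with probability exactly $p+\widetilde Y$.

The indicators at one site are independent, because their vectors are orthogonal. By the Chernoff bound, the list is too long with probability at most $e^{-L^2/3}$. Also $|Y|\le N$. Thus, for large $T$,

$$\mathbf E\,Y=0,\qquad \|\widetilde Y\|_2\le\|Y\|_2\le\Lambda^{-1/2},\qquad \|Y-\widetilde Y\|_2\le Ne^{-L^2/6}\le T^{-2}.\tag{2}$$

So the law of the selected label is within total variation distance $T^{-2}$ of $\mu_i$. The expected savings are therefore at least $r\sum_{i,a}\mu_i(a)g_i(a)-T^{-2}W^*$. To prove Theorem 2 it remains to show that every clause satisfies

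$$\Pr[l\text{ fails}]+rz_l\le1.\tag{3}$$

Consider a clause of length $n$. Put $q_i=1-\mu_i(B_{il})$, and let $\widetilde Y_i$ correspond to $B_{il}$. The numbers $q_i$ and $q_i-\widetilde Y_i$ lie in $[0,1]$, so (2) gives

$$\Pr[l\text{ fails}]=r^n\,\mathbf E\prod_{i\in C_l}(q_i-\widetilde Y_i)\le r^n(1-z_l/n)^n+nr^n\Lambda^{-1/2}.$$

Since $r\to\lambda<1$, the left side of (3) is at most $\Psi_n(z_l)+o(1)$, uniformly in $n$. By Proposition 1, (3) holds for $n\neq2$.

For clauses of length two we need a covariance estimate. Let $\varphi$ be the standard normal density.

**Proposition 2.** *Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\rho\ge0$. Let $\chi,\chi'$ be the indicators of $\xi>t$ and $\xi'>t'$, where $t,t'>0$. Then*

$$\frac{2tt'}{t^2+t'^2}\,\rho\,\varphi(t)\varphi(t')\ \le\ \operatorname{Cov}(\chi,\chi')\ \le\ \rho\sqrt{\mathbf E\chi\cdot\mathbf E\chi'} .$$

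*Proof.* In terms of Hermite coefficients, the covariance is $\sum_{d\ge1}\rho^d\,\widehat\chi(d)\widehat{\chi'}(d)$. The upper bound follows by Cauchy–Schwarz.

The derivative of the covariance with respect to the correlation is the joint density at $(t,t')$. Hence

$$\operatorname{Cov}(\chi,\chi')=\varphi(t)\varphi(t')\int_0^\rho\frac1{\sqrt{1-x^2}}\exp\Big(\frac{2xtt'-x^2(t^2+t'^2)}{2(1-x^2)}\Big)\,dx .$$

The integrand is positive, and it is at least $1$ for $0\le x\le 2tt'\rho/(t^2+t'^2)$. □

Fix a clause of length two. We drop the site indices and mark the second site by a prime. Thus the sets are $B,B'$, with masses $p=1-q$ and $p'=1-q'$, and the joint distribution is $\mu(a,b)$. Put

$$\beta_0=\mu(\overline B\times\overline{B'}),\qquad\beta_1=\mu(B\times B'),\qquad \Delta=\beta_0+\beta_1+(q-q')^2.$$

We have $q+q'=1+\beta_0-\beta_1$, and so

$$4qq'=(1+\beta_0-\beta_1)^2-(q-q')^2\le1+3\beta_0-\beta_1-(q-q')^2=1+4\beta_0-\Delta.$$

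By (2), the clause fails with probability at most $r^2(qq'+\mathbf E\,YY')+4T^{-2}$. Using $z_l\le1-\beta_0$ and $r^2\le r$, we obtain

$$\Pr[l\text{ fails}]+rz_l\le r+\frac{r^2}4\big(1-\Delta+4\,\mathbf E\,YY'\big)+4T^{-2}.\tag{4}$$

**Proposition 3.** $\ \Delta-4\,\mathbf E\,YY'\ge(2-o(1))L/T$.

*Proof.* We have

$$\mathbf E\,YY'=\frac1{\Lambda'^2}\sum_{a,b}\big(\mathbf 1_B(a)-p\big)\big(\mathbf 1_{B'}(b)-p'\big)\operatorname{Cov}(\chi_a,\chi'_b).$$

The Gaussians defining $\chi_a$ and $\chi'_b$ have correlation $\mu(a,b)/\sqrt{\mu(a)\mu'(b)}$. By Proposition 2,

$$0\le\operatorname{Cov}(\chi_a,\chi'_b)\le\Lambda\mu(a,b).$$

Call $(a,b)$ *complementary* if exactly one of $a\in B$ and $b\in B'$ holds. Each complementary pair contributes a nonpositive term to $\mathbf E\,YY'$; let these terms sum to $-\Gamma$. The other pairs contribute at most $(\beta_0+\beta_1)/\Lambda$. Therefore, for large $T$,

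$$\Delta-4\,\mathbf E\,YY'\ge\Delta/2+4\Gamma .$$

If $\Delta\ge4L/T$, we are done.

Otherwise $p,q,p',q'$ all equal $1/2+o(1)$, and the complementary pairs have mass $1-o(1)$. Let $\mathcal P$ be the set of complementary pairs in which both labels have mass at least $1/(TL)$. The lighter labels have total mass at most $N/(TL)=o(1)$ at each site, so $\mu(\mathcal P)=1-o(1)$.

A label occurring in $\mathcal P$ has $\Lambda\mu(a)=T^{-1+o(1)}$, so its threshold is $t=(1+o(1))\sqrt{2L}$. The Gaussian tail bound gives $\varphi(t)\ge t\Lambda\mu(a)$. The lower bound in Proposition 2 now yields

$$4\Gamma\ge(2-o(1))\,L\sum_{(a,b)\in\mathcal P}\mu(a,b)\sqrt{\mu(a)\mu'(b)} .\tag{5}$$

Finally,

$$\sum_{a,b}\frac{\mu(a,b)}{\sqrt{\mu(a)\mu'(b)}}\le\frac12\sum_{a,b}\mu(a,b)\Big(\frac1{\mu(a)}+\frac1{\mu'(b)}\Big)\le N .$$

By Cauchy–Schwarz, the sum in (5) is at least $\mu(\mathcal P)^2/N=(1-o(1))/T$. □

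Note that $r+r^2/4=1+\sqrt2(r-\lambda)+(r-\lambda)^2/4$ and $\lambda^2/2=\sqrt2\,\gamma$. By Proposition 3, the right side of (4) is at most

$$1+\Big(\sqrt2\,(\gamma-\varepsilon/2)-\sqrt2\,\gamma+o(1)\Big)\frac LT<1 .$$

This proves (3) and Theorem 2.

## 4 Hardness of approximation

We first describe the instances used in both reductions, and then prove Theorem 1.

Take a Hadamard matrix of order $k+1\le T-1$ whose first row and first column consist of ones. Delete the first column, and let $D\subseteq\{\pm1\}^k$ be the set of rows. The coordinates of a uniform element of $D$ are unbiased and pairwise independent.

The types at every site are the elements of $D^+=D\cup\{-\mathbf 1\}$, repeated if necessary to make their number $T$. There are $k$ products, and type $x$ *offers* product $s$ if $x_s=1$. Thus $\mathbf 1$ is the dominant type and $-\mathbf 1$ is a closed facility.

A *linkage* is a finitely supported distribution of quadruples $(u,s,w,\sigma)$, consisting of a site $u$, a product $s$, a *hub* $w$ and a sign $\sigma$. We require that:

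- $s$ is uniform and independent of $u$;
- $w$ determines $s$;
- given $w$, the sign $\sigma$ is uniform on $\{\pm1\}$.

A linkage defines an instance of $T$-UFLP as follows. At site $u$, a type offering $d$ products costs $\lambda\Pr[u]\,d/k$. For each hub $w$ and each ordered pair of sites $u,u'$ there is a client of weight

$$\Pr[w]\ \Pr[u\mid w,\sigma=1]\ \Pr[u'\mid w,\sigma=-1].$$

Its profit equals this weight at a facility that stands at $u$ or $u'$ and offers the product of $w$. All its other profits are zero. To make the costs rational, replace $\lambda$ by a close rational number. This changes all values of $W$ by an arbitrarily small constant, which we suppress.

For a solution $S=(X_u)$, with $X_u\in D^+$, define

$$Q(w)=\mathbf E[\,1-X_{u,s}\mid w\,],\qquad H(w)=\mathbf E[\,\sigma X_{u,s}\mid w\,].$$

**Proposition 4.** *Every solution satisfies*

$$W(S)=\sqrt2\,\lambda+\tfrac14\,\mathbf E\big[H^2-(Q-\lambda)^2\big].\tag{6}$$

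*If $\mathbf E|H|\ge1-\eta$, then $W(S)\ge\sqrt2-\eta$.*

*Proof.* Given $w$ and $\sigma$, site $u$ fails to offer $s$ with probability $(Q-\sigma H)/2$. So the total profit is $1-\mathbf E[Q^2-H^2]/4$, and the savings are $\lambda\,\mathbf EQ/2$. Completing the square gives (6).

Both probabilities $(Q\pm H)/2$ lie in $[0,1]$, so $|Q-1|\le1-|H|$. Consequently

$$(Q-\lambda)^2\le(1-\lambda)^2+2(1-|H|),\qquad H^2\ge1-2(1-|H|).$$

Substituting in (6) gives $W(S)\ge1+\lambda/2-\eta=\sqrt2-\eta$. □

It is therefore enough to make it hard to tell whether $|H|$ can be near $1$ or must be near $0$. To bound $H$ we use the function

$$U(h)=\sum_{x\in D^+}\prod_{s=1}^k(1+x_s\tanh h_s),\qquad h\in\mathbf R^k .$$

Since $1+x_s\tanh h_s=e^{x_sh_s}/\cosh h_s\ge e^{x_sh_s-h_s^2/2}$, we have

$$\langle x,h\rangle-\tfrac12|h|^2\le\ln U(h)\qquad\text{for all }x\in D^+.\tag{7}$$

For the rest of this section, let $k+1$ be the largest power of two not exceeding $T-1$. Then $k\ge3$ and $k\ge(T-2)/2$. We use the Sylvester matrix, so $D$ is a subgroup of $\{\pm1\}^k$.

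A *$k$-partite $D$-instance* has $k$ disjoint sets of $\pm1$-valued variables and a distribution on constraints. A constraint consists of one variable $w_s$ from each set, together with signs $\sigma_1,\dots,\sigma_k$. An assignment $f$ satisfies it if $(\sigma_sf(w_s))_s\in D$. The following is the main theorem of [3] for the balanced pairwise independent subgroup $D$. Its instances are $k$-player games, which is the same as being $k$-partite.

**Theorem 4** (Chan [3]). *For every $\delta>0$ it is NP-hard to distinguish $k$-partite $D$-instances of value at least $1-\delta$ from those of value at most $(k+1)2^{-k}+\delta$.*

Given such an instance, multiply the sign vector of a random constraint by an independent uniform element of $D$. This does not change which assignments satisfy the constraint, and it makes each sign uniform given the variables. Let the site $u$ be the resulting constraint. Let $s$ be uniform, and put $w=w_s$ and $\sigma=\sigma_s$. This is a linkage of polynomial size.

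Suppose that $f$ has value at least $1-\delta$. At each satisfied constraint $u$ install $X_u=(\sigma_sf(w_s))_s$, and elsewhere install any type. Then $\mathbf E[H(w)f(w)]\ge1-2\delta$. By Proposition 4,

$$W^*\ge\sqrt2-2\delta .\tag{8}$$

Suppose instead that the value is at most $(k+1)2^{-k}+\delta$, where $\delta\le2^{-k-1}$. Fix any solution, and associate with each site the vector $h=(\sigma_sH(w_s))_s$. By the definition of $H$,

$$\mathbf E\langle X_u,h\rangle=\mathbf E|h|^2=k\,\mathbf EH^2 .$$

Choose the values $f(w)\in\{\pm1\}$ independently, with means $\tanh H(w)$. At a given site, the vector $(\sigma_sf(w_s))_s$ lies in $D^+$ with probability $2^{-k}U(h)$. When it does, either $f$ or $-f$ satisfies the constraint. Therefore

$$\mathbf E\,U(h)\le2(k+1)+2^{k+1}\delta\le2T-1 .$$

By (7) and Jensen's inequality, $\frac k2\,\mathbf EH^2\le\ln(2T-1)$. Now (6) gives

$$W^*\le\sqrt2\,\lambda+\frac{\ln(2T-1)}{2k}\le\sqrt2\,\lambda+\frac{\ln(2T-1)}{T-2}.\tag{9}$$

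For sufficiently small $\delta$, the gap between (8) and (9) proves Theorem 1.

## 5 Instances attaining the coefficient $\gamma$

In this section we prove Theorem 3. By (6), a good solution of an instance with small $H$ has $Q$ close to $\lambda$. So only about a fraction $\lambda$ of its sites can use types offering half of the products. We show that essentially only these sites contribute to $H$. This improves the bound on $\mathbf EH^2$ by the required factor $\lambda^2$.

For $F:\{\pm1\}^R\to\mathbf R$, the influence of coordinate $t$ is

$$\operatorname{Inf}_t(F)=\tfrac14\,\mathbf E\big(F(y)-F(y^{\oplus t})\big)^2=\sum_{A\ni t}\widehat F(A)^2,$$

where $y^{\oplus t}$ is $y$ with coordinate $t$ negated. We use the following case of Mossel's theorem.

**Theorem 5** (Mossel [13]; see [2], Theorem 2.5 of the arXiv version). *Let $\nu$ be a distribution of full support on $\{\pm1\}^k$ with unbiased, pairwise independent coordinates. For every $\eta>0$ there is $\tau>0$ with the following property, for all $R$. Let $x^1,\dots,x^k$ be the rows of a $k\times R$ matrix whose columns are drawn independently from $\nu$. If $F_1,\dots,F_k:\{\pm1\}^R\to[0,1]$ have all influences at most $\tau$, then*

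$$\Big|\mathbf E\prod_sF_s(x^s)-\prod_s\mathbf EF_s\Big|\le\eta .$$

A unique game is a bipartite graph with a permutation $\pi$ of $\{1,\dots,R\}$ on each edge $(v,v')$. A labeling $\ell$ satisfies the edge if $\ell(v')=\pi(\ell(v))$. The Unique Games Conjecture [9] states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

Fix a small $\kappa>0$, and let $T$ be large in terms of $\kappa$. Paley's constructions give Hadamard matrices of order $2(p+1)$ for every odd prime $p$. By the prime number theorem, we may therefore take $k=(1-o(1))T$ in the definition of $D$.

Put $\zeta=T^{-2}$. Let $\nu$ be uniform on $D$ with probability $1-\zeta$, and uniform on $\{\pm1\}^k$ otherwise. Take $\tau\le1$ from Theorem 5 with $\eta=2^{-k}$, and put $\delta=\tau^2\zeta^2/(4k)$. Let $\mathcal N$ be the noise operator that resamples each coordinate independently with probability $\zeta$.

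### The linkage

Choose a random edge $(v,v')$ of the game, with permutation $\pi$. Independently choose a uniform product $s$ and a $k\times R$ matrix $x$ with independent columns from $\nu$. Obtain $y$ from $(x^s_{\pi(t)})_{t\le R}$ by resampling each coordinate with probability $\zeta$. Set

$$u=(v',x),\qquad w=(v,s,\{y,-y\}),\qquad\sigma=y_1 .$$

Given $v,v',s$, the string $y$ is uniform. Hence this is a linkage, and it has polynomial size.

Suppose that a labeling $\ell$ has value at least $1-\delta$. At site $(v',x)$ install column $\ell(v')$ of $x$ if that column lies in $D$, and any type otherwise. With probability at least $1-\delta-2\zeta$ we have $\sigma X_{u,s}=y_1y_{\ell(v)}$. The right side is a function of $w$, so $\mathbf E|H|\ge1-6\zeta$. By Proposition 4,

$$W^*\ge\sqrt2-6\zeta .\tag{10}$$

From now on, suppose that the game has value at most $\delta$, and fix any solution $(X_u)$. Define

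$$F_{vs}(y)=\mathbf E[X_{u,s}\mid v,s,y].$$

Call $v$ *regular* if all influences of $F_{v1},\dots,F_{vk}$ are at most $\tau$. The next proof is the standard decoding argument of [10].

**Proposition 5.** *The vertex $v$ is regular with probability at least $1-\zeta$.*

*Proof.* Let $F'_{v's}$ be the result of applying $\mathcal N$ to the function $x^s\mapsto\mathbf E[X_{u,s}\mid v',s,x^s]$. Its influences sum to at most $\max_dd(1-\zeta)^{2d}\le1/\zeta$. So at most $2k/(\tau\zeta)$ coordinates have influence at least $\tau/2$ on one of $F'_{v'1},\dots,F'_{v'k}$. Label $v'$ by a random such coordinate, if there is one.

Label each irregular $v$ by a coordinate $t$ with $\operatorname{Inf}_t(F_{vs})>\tau$ for some $s$. The function $F_{vs}$ is the average of the $F'_{v's}$ over the edges at $v$, with coordinates permuted. By convexity of influences, $\operatorname{Inf}_{\pi(t)}(F'_{v's})\ge\tau/2$ for at least a fraction $\tau/2$ of these edges. Hence

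$$\delta\ge\Pr[v\text{ is irregular}]\cdot\frac{\tau^2\zeta}{4k},$$

which gives the claim. □

Call a type $a\in D^+$ *large* if $\sum_sa_s>\kappa k$. By Chebyshev's inequality on $D$, there are at most $(k+1)/(\kappa^2k)\le2/\kappa^2$ large types. Let $\chi$ be the indicator that $X_u$ is not large, and put

$$\alpha_v=\max\{\mathbf E[\chi\mid v],\,1/2\}.$$

**Proposition 6.** *For regular $v$, we have $k\,\mathbf E[H^2\mid v]\le2\alpha_v^2\ln T+O_\kappa(\sqrt{\ln T})$.*

*Proof.* All expectations in this proof are conditional on $v$. Write $\alpha=\alpha_v$ and $V=k\,\mathbf EH^2$. Let $O_s(y)=(F_{vs}(y)-F_{vs}(-y))/2$. Then $H(w)=y_1O_s(y)$, so

$$V=\sum_s\|O_s\|_2^2=\sum_s\mathbf E_y\big[F_{vs}(y)O_s(y)\big].$$

Define $h_s=(\mathcal NO_s)\big((x^s_{\pi(t)})_t\big)$. The last formula becomes

$$V=\mathbf E\langle X_u,h\rangle .\tag{11}$$

Condition for the moment on the edge $(v,v')$. Each $h_s$ is an odd function of the row $x^s$, with values in $[-1,1]$ and with influences at most $\tau$. The rows are pairwise independent, and hence so are the $h_s$. It follows that, for every $a\in\{\pm1\}^k$,

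$$\mathbf E\langle a,h\rangle^2=\mathbf E|h|^2\le V,\qquad\operatorname{Var}|h|^2=\sum_s\operatorname{Var}(h_s^2)\le V .$$

These bounds imply the following two inequalities for each edge, and therefore also after averaging over the edges at $v$:

$$\mathbf E\big[(1-\chi)\langle X_u,h\rangle\big]\le\mathbf E\Big(\sum_{a\text{ large}}\langle a,h\rangle^2\Big)^{1/2}\le\frac{\sqrt{2V}}{\kappa},\tag{12}$$

$$\mathbf E\big[\chi|h|^2\big]\le V\,\mathbf E\chi+\sqrt V .\tag{13}$$

For $a\in D^+$, the functions $(1+a_s\tanh(h_s/\alpha))/2$ have mean $1/2$. They are 1-Lipschitz in $h_s$ because $\alpha\ge1/2$, so their influences are at most $\tau$. Theorem 5, applied on each edge, gives $\mathbf E\,U(h/\alpha)\le2|D^+|\le2T$.

Apply (7) to $h/\alpha$, use $\ln U\le\ln T+U/T$, and multiply by $\alpha\chi$. Taking expectations and using (13), we get

$$\mathbf E\big[\chi\langle X_u,h\rangle\big]\le\alpha(\alpha\ln T+2)+\frac{\alpha V+\sqrt V}{2\alpha}\le\alpha^2\ln T+2+\frac V2+\sqrt V .$$

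Together with (11) and (12), this gives

$$V\le2\alpha^2\ln T+4+\big(2+2\sqrt2/\kappa\big)\sqrt V .$$

Solving this quadratic inequality in $\sqrt V$ proves the proposition. □

We can now bound (6). Since $s$ is uniform and independent of $(v,u)$,

$$\mathbf E[Q\mid v]=\mathbf E\Big[1-\frac1k\sum_sX_{u,s}\ \Big|\ v\Big]\ge(1-\kappa)\,\mathbf E[\chi\mid v].$$

Let $v$ be regular. If $\mathbf E[Q\mid v]\ge\lambda+\kappa$, then $\mathbf E[(Q-\lambda)^2\mid v]\ge\kappa^2$. By Proposition 6, this exceeds $\mathbf E[H^2\mid v]$ for large $T$. Otherwise $\alpha_v\le(\lambda+\kappa)/(1-\kappa)$. In both cases

$$\mathbf E\big[H^2-(Q-\lambda)^2\mid v\big]\le\Big(2\Big(\frac{\lambda+\kappa}{1-\kappa}\Big)^2+o(1)\Big)\frac{\ln T}T .$$

By Proposition 5, the irregular vertices add at most $\zeta=T^{-2}$ to the expectation in (6). Therefore

$$W^*\le\sqrt2\,\lambda+\Big(\frac12\Big(\frac{\lambda+\kappa}{1-\kappa}\Big)^2+o(1)\Big)\frac{\ln T}T .\tag{14}$$

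The ratio of the bounds (14) and (10) is

$$\lambda+\Big(\frac{\lambda^2}{2\sqrt2}+O(\kappa)+o(1)\Big)\frac{\ln T}T .$$

For small $\kappa$ and large $T$, this is less than $\lambda+(\gamma+\varepsilon)(\ln T)/T$. Theorem 3 follows.
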